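# A short proof of the dominance theorem for stratified sampling in global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the maximum of a continuous function on a compact set in $\mathbf R^d$ be estimated by its largest value on a random sample. Kondratovich and Zhigljavsky showed that stratified sampling with proportional allocation stochastically dominates independent sampling, and that no other allocation does. The second assertion needs an assumption on the sampling measure, such as the absence of atoms. We read both assertions off one identity: the ratio of the two distribution functions is a ratio of multinomial likelihoods. We also show that their asymptotic formula for the gain from stratification is false as stated. Under their regular variation condition it is an asymptotic lower bound, and we determine when it is attained.

## 1 Introduction

Let $P$ be a Borel probability measure on a compact set $\mathcal X\subset\mathbf R^d$. Split $\mathcal X$ into disjoint Borel *strata* $\mathcal X_1,\dots,\mathcal X_m$, not necessarily connected, and write
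$$q_i=P(\mathcal X_i)>0,\qquad P_i=P(\,\cdot\mid\mathcal X_i).$$

Fix nonnegative integers $L=(l_1,\dots,l_m)$ with sum $N$, and put $\gamma_i=l_i/N$. The *stratified procedure* $\Pi_{m,L}$ draws $N$ independent points, $l_i$ of them from $P_i$ for each $i$. It is *proper* if $\gamma=q$. The *independent procedure* $\Pi_1$ draws all $N$ points from $P$.

The *record value* of a function $f$ is its largest value on the sample. We denote its distribution functions under the two procedures by $F_{m,L}(f,t)$ and $F_1(f,t)$. We say that $\Pi_{m,L}$ *dominates* $\Pi_1$ in a class $\mathcal F$ if
$$F_{m,L}(f,t)\le F_1(f,t)\qquad\text{for all } f\in\mathcal F,\ t\in\mathbf R,$$
and if, for some nonconstant $f_*\in\mathcal F$, the inequality is strict for all $t\in(\min f_*,\max f_*)$. Dominance between two stratified procedures is defined in the same way.

The main theorem of Kondratovich and Zhigljavsky [1, Theorem 1] says that dominance holds exactly when the procedure is proper. The sufficiency goes back to [2]. Its non-strict part is also a case of Sen's inequality for maxima [3], and amounts to the inequality of arithmetic and geometric means. Goldstein, Rinott and Scarsini [4] give a short proof that refining a proper stratification improves the record value, and use majorization to extend this to censored observations. They consider only proper procedures.

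The proof in [1] has two separate halves. Sufficiency comes from concavity of the logarithm. Necessity comes from perturbing one stratum and differentiating an auxiliary function, and each half has its own test function. In Section 2 both halves are substitutions in identity (1), and one construction supplies both test functions. The saving is that necessity no longer needs an argument of its own. Its conclusion also becomes stronger, since the comparison is reversed at every level $t$ and not only near the maximum.

The ingredients are classical. Inequality (2) is Gibbs' inequality, which we prove by Pólya's device $x\le e^{x-1}$ (see [5]). Likelihood ratios such as (1) are familiar from the method of types [6]. What we add is their use for the two halves at once.

Section 3, which is not needed for the main theorem, corrects the asymptotic result [1, Theorem 2].

## 2 Stochastic dominance of the record value

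We use three standard facts.

- The measure of a Borel subset of $\mathcal X$ is the supremum of the measures of its compact subsets.
- For disjoint compact sets $K_0,K_1\subset\mathbf R^d$ there is a $C^\infty$ function with values in $[0,1]$ that equals $0$ on $K_0$ and $1$ on $K_1$.
- A probability measure without atoms takes every value in $[0,1]$.

**Theorem 1.** Let $2\le m\le N$ and $\mathcal F=C^\nu(\mathcal X)$, where $0\le\nu\le\infty$.

(i) If $\Pi_{m,L}$ is proper, then it dominates $\Pi_1$ in $\mathcal F$.

(ii) If $\Pi_{m,L}$ is not proper and $P$ has no atoms, then it does not dominate $\Pi_1$. Moreover, some nonconstant $f^*\in\mathcal F$ satisfies $F_{m,L}(f^*,t)>F_1(f^*,t)$ for all $t\in(\min f^*,\max f^*)$.

**Proof.** The two samples lie entirely in a Borel set $A$ with probabilities
$$S(A)=\prod_i P_i(A)^{l_i},\qquad I(A)=P(A)^N,$$
where $0^0=1$. For $A=\{f\le t\}$ these are $F_{m,L}(f,t)$ and $F_1(f,t)$. Both vanish if $P(A)=0$. Otherwise put $p_i=P(\mathcal X_i\mid A)$. Bayes' formula $P_i(A)=P(A)p_i/q_i$ gives
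$$\frac{S(A)}{I(A)}=\frac{W(p)}{W(q)},\qquad\text{where }\ W(p)=\prod_i p_i^{\,l_i}. \tag{1}$$
Among probability vectors, $W$ has its only maximum at $\gamma$. Indeed, $x<e^{x-1}$ for $x\ne1$, so for $p\neq\gamma$
$$\frac{W(p)}{W(\gamma)}=\prod_{l_i>0}\Big(\frac{p_i}{\gamma_i}\Big)^{l_i}<\exp\sum_{l_i>0}(Np_i-l_i)\le1. \tag{2}$$

In case (i) we have $q=\gamma$. Hence $S(A)\le I(A)$ for every $A$, and $S(A)=0<I(A)$ for $A=\mathcal X_1$.

In case (ii) we have $q\ne\gamma$. Choose $A$ with $P(A\cap\mathcal X_i)=\gamma_i\min_jq_j$ for every $i$. Then $p=\gamma$, and hence $S(A)>I(A)$.

It remains to turn each of these two sets $A$ into a function. The difference $S(B)-I(B)$ is a polynomial in the numbers $P(B\cap\mathcal X_i)$. So there is $\delta>0$ such that it has the same strict sign as at $A$ whenever $P(A\triangle B)<\delta$. Take compact sets $K_0\subset A$ and $K_1\subset\mathcal X\setminus A$ with $P(K_0\cup K_1)>1-\delta$, and a smooth $f$ with values in $[0,1]$ that equals $0$ on $K_0$ and $1$ on $K_1$.

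For every $t\in(0,1)$ the set $\{f\le t\}$ agrees with $A$ on $K_0\cup K_1$, so it satisfies the same strict inequality as $A$. Neither $K_0$ nor $K_1$ is empty, for otherwise $\emptyset$ or $\mathcal X$ would also agree with $A$ there, whereas $S=I$ on these two sets. Thus $(\min f,\max f)=(0,1)$, and $f$ is the required $f_*$ or $f^*$. ∎

**Remark.** The statement in [1] does not mention atoms, but (ii) is false without some assumption. Let $P$ put mass $1/2$ at each endpoint of $[0,1]$, let the strata be the two halves, and let $L=(1,3)$. This improper sample always finds $\max\{f(0),f(1)\}$, so $F_{m,L}\le F_1$ for all $f$ and $t$.

The proof in [1] assumes that the vector $(P_i(A))_i$ can take every value in $(0,1)^m$. That property is all we used in choosing $A$, so the hypothesis costs nothing in comparison with [1]. For a completely arbitrary $P$, our proof shows that dominance holds if and only if $W(p)\le W(q)$ for every $A$ of positive measure. For strictness, take $A$ to be the complement of a stratum with $l_i>0$.

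**Corollary.** If two procedures with $N$ points are both proper, and the partition of the first strictly refines that of the second, then the first dominates the second in $C^\nu(\mathcal X)$. In particular, a procedure with one point in each of $N$ strata of equal measure dominates every other proper procedure whose partition it refines.

**Proof.** Apply $S\le I$ inside each coarse stratum, with its conditional measure, and multiply the inequalities. For strictness, let $A$ be the complement of a fine stratum that is not a whole coarse stratum. The fine sample lies in $A$ with probability zero, and the coarse sample with positive probability. The set $A$ is turned into a function exactly as above. ∎

## 3 Asymptotic comparison of moments

For each $m\geq2$ take a partition into $m$ strata of measure $1/m$, with a fixed number $l$ of points in each, so that $N=ml$. Fix a continuous $f$ with maximum $M$. Let $D_m$ and $D'_m$ be the differences between $M$ and the stratified and independent record values. For $k>0$ put
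$$\rho_m=\frac{\mathbf E\,D_m^k}{\mathbf E\,(D'_m)^k}.$$
We assume the regular variation condition of [1].

**Condition A.** The function $G(u)=P(M-f<u)$ is positive for $u>0$, and there is $\alpha>0$ such that $G(cu)/G(c)\to u^\alpha$ as $c\downarrow0$, for every $u>0$.

Theorem 2 of [1] also assumes that the maximizer is unique and has a distribution equivalent to Lebesgue measure. It asserts that $\rho_m$ then tends almost surely to
$$r(l,k,\alpha)=\frac{l^{k/\alpha}\,\Gamma(l+1)}{\Gamma(k/\alpha+l+1)}.$$
Its proof treats the set of measure $1/m$ where $f$ is largest as though it were a single stratum. To measure how nearly this holds, put
$$c_m=\sup\{c>0:\ G(c)\le1/m\},\qquad \lambda_m=\max_iP_i(M-f<c_m).$$

**Theorem 2.** Under Condition A we have $\rho_m\le1$ and $\liminf\rho_m\ge r(l,k,\alpha)$. The convergence $\rho_m\to r(l,k,\alpha)$ holds if and only if $\lambda_m\to1$. As $l$ grows, $r(l,k,\alpha)$ increases strictly to $1$.

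**Proof.** Condition A forces $G(0+)=0$, so $0<c_m\to0$. Since $G(c_m)\le1/m<G(uc_m)$ for every $u>1$, it also gives $mG(c_m)\to1$. Hence, writing $b_i(u)=P_i(M-f<c_mu)$, we have
$$s_m(u):=\sum_i b_i(u)=mG(c_mu)\to u^\alpha .$$
Let $T_m(u)=\Pr(D_m\ge c_mu)=\prod_i(1-b_i(u))^l$ and $U_m(u)=\Pr(D'_m\ge c_mu)$. The union bound and the inequality $S\le I$ give
$$(1-s_m)_+^l\ \le\ T_m\ \le\ U_m=(1-s_m/m)^{ml}\ \le\ e^{-ls_m}. \tag{3}$$
Also
$$\rho_m=\int_0^\infty T_m\,d(u^k)\Big/\int_0^\infty U_m\,d(u^k),$$
so $\rho_m\le1$.

For small $c$ we have $G(2c)\ge2^{\alpha/2}G(c)$. Iterating this and using the monotonicity of $G$, we find $C>0$ such that $s_m(u)\ge Cu^{\alpha/2}$ for all large $m$ and $1\le u\le(M-\min f)/c_m$. For larger $u$ we have $U_m(u)=0$. Thus dominated convergence applies to the first three functions in (3). With $z=lu^\alpha$ and $\sigma=k/\alpha$, it yields
$$\liminf\rho_m\ \ge\ \frac{\int_0^1(1-u^\alpha)^l\,d(u^k)}{\int_0^\infty e^{-lu^\alpha}\,d(u^k)}
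=\frac1{\Gamma(\sigma)}\int_0^l\Big(1-\frac zl\Big)^lz^{\sigma-1}\,dz=r(l,k,\alpha). \tag{4}$$
The last integral is the one in the Euler–Gauss formula for the gamma function. The function $(1-z/l)_+^l$ increases with $l$ to $e^{-z}$, strictly for $0<z<l$. This proves the final assertion of the theorem.

Suppose that $\lambda_m\to1$, and number the strata so that $b_1(1)=\lambda_m$. Then $\sum_{i>1}b_i(1)\to0$, and by monotonicity $b_1(u)\to\min(u^\alpha,1)$. Since $T_m\le(1-b_1)^l$, the lower bound in (3) shows that $T_m(u)\to(1-u^\alpha)_+^l$. Hence $\rho_m\to r(l,k,\alpha)$.

Conversely, suppose that $\lambda_m\le1-2\delta$ along a subsequence, where $\delta>0$. Choose $v>1$ with $v^\alpha<1+\delta$. For large $m$ in the subsequence, $s_m(v)\le2$ and
$$b_i(v)\le b_i(1)+s_m(v)-s_m(1)\le1-\delta\qquad\text{for all } i.$$
Since $1-b\ge e^{-b/\delta}$ for $0\le b\le1-\delta$, we get $T_m\ge e^{-2l/\delta}$ on $[1,v]$. Along the subsequence this adds at least $e^{-2l/\delta}(v^k-1)$ to the numerator in (4). So $\rho_m$ does not tend to $r(l,k,\alpha)$. ∎

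**Example.** Let $P$ be Lebesgue measure on $[0,1]$, let the strata be equal intervals, and let $f(x)=-(x-x_*)^2$ with $x_*$ uniform on $(0,1)$. The hypotheses of [1, Theorem 2] hold with $\alpha=1/2$. For large $m$, the set $\{M-f<c_m\}$ is the interval of length $1/m$ centred at $x_*$. Therefore
$$\lambda_m=1-|\theta_m-1/2|,$$
where $\theta_m$ is the fractional part of $mx_*$. The sequence $\theta_m$ cannot tend to $1/2$, because $\theta_{2m}\equiv2\theta_m\pmod 1$. Thus $\rho_m\to r(l,k,\alpha)$ fails for every $x_*\in(0,1)$, every $l$ and every $k$.

As a direct check, take $x_*=1/2$, $l=1$, $k=1/2$ and $m$ even. The two moments are the mean distances from $x_*$ to the nearest sample point, namely $1/(3m)$ and $1/(2m+2)$. Their ratio tends to $2/3$, while $r=1/2$.
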